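# Complete-Data Guarantees for $k$-means Clustering with Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard $k$-means method for incomplete data minimizes the loss on the observed entries. It is inconsistent in general, and the available guarantee for recovering the true centers needs a separation in every coordinate that is exponential in the dimension. We show that these restrictions can be removed by changing the method. Suppose that the data lie in the unit ball of $\mathbb R^p$ and that each entry is observed independently with any probability $q>0$. From $(k/\eta)^{O(1/(q\varepsilon^2))}$ incomplete rows, we construct a weighted complete dataset in time linear in $p$ and polynomial in the number of rows. Any $\alpha$-approximate $k$-means solution of this dataset has expected complete-data loss at most $\alpha\{(1+\varepsilon)L^*+\eta\}$, where $L^*$ is the optimal loss. No separation, incoherence or mixture model is assumed, and the sample size does not depend on $p$. We also prove that the exponent is nearly optimal in each parameter, even for estimators with unlimited computation. The best exponent is $\varepsilon^{-2+o(1)}$ for fixed $q<1$, and $q^{-1+o(1)}$ for fixed small $\varepsilon$.

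## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers that minimize the mean squared distance to the nearest center. For complete data its theory needs few assumptions. The empirical minimizer is consistent (Pollard, 1981), its excess risk has a dimension-free bound (Biau et al., 2008), and constant-factor approximations can be computed in polynomial time (Kanungo et al., 2004; Ahmadian et al., 2017).

When entries are missing, the usual remedy is to evaluate each distance on the observed coordinates only. This gives the $k$-POD loss of Chi et al. (2016). Approximation schemes and coresets are known for that loss (Eiben et al., 2021; Braverman et al., 2021), but its minimizer is in general not the set of true centers, even when the data are missing completely at random (MCAR; Terada and Guan, 2025). Guan (2026) developed the asymptotic theory of $k$-POD and asked when the true centers are recovered. For balanced clusters of radius $\beta$ and observation probability $q$, the sufficient condition found there is that any two centers differ by more than $(4\sqrt{k/q^p}+2)\beta$ in each of the $p$ coordinates. Using only the complete rows removes the bias, but their proportion is $q^p$.

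This leaves a basic question open. Can the guarantees of complete-data $k$-means be obtained from incomplete data, efficiently and without separation, in dimensions where no row is complete?

The closest positive results concern lossy population recovery, which is the estimation of the atoms of a distribution on $\{0,1\}^p$ from erased samples (Dvir et al., 2012). Moitra and Saks (2013) solved it in polynomial time for every fixed $q$, and Polyanskiy et al. (2017) determined its sample complexity up to logarithmic factors. For clustering, this covers binary data whose optimal loss is zero. It gives no guarantee when the clusters have positive spread and there are no heavy atoms. Even (2026) studies clustering thresholds with missing data for Gaussian mixtures. In supervised learning, Kou et al. (2026) show that erasures make the sample complexity of halfspaces with margin $\gamma$ exponential in $\gamma^{-1/2}$.

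The difficulty is that the cluster of a row often cannot be inferred from its observed part, and that clusters may be much smaller than the diameter of the data. We therefore never assign rows to clusters. We divide the *distribution* into polynomially many overlapping small pieces whose masses and means can be estimated, and we cluster those means. Our contributions are as follows.

- We reduce $k$-means with MCAR entries to weighted $k$-means with complete data. The reduction loses a factor $1+\varepsilon$ and an additive term $\eta$. It uses $(k/\eta)^{O(1/(q\varepsilon^2))}$ rows in every dimension and runs in polynomial time (Theorem 3.1).
- We deduce polynomial-time constant-factor guarantees, also for an arbitrary fixed data matrix. We further obtain a dimension-free excess risk bound and consistency for the true centers without separation (Corollaries 3.1 and 3.2).
- We prove that neither $\varepsilon^{-2}$ nor $q^{-1}$ in the exponent can be replaced by a smaller power (Theorem 3.2).

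## 2 Notations and preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^p$, and $\circ$ for the entrywise product. For a finite set $S$, let $d(x,S)=\min_{s\in S}\|x-s\|$. Let $\mathrm{nn}_S(x)$ be a point attaining this minimum, with ties broken by a fixed order. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^p$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Running times count operations on real numbers, including elementary functions and random draws.

### 2.2 The clustering problem and the missing mechanism

Let $x_1,\dots,x_n$ be independent with law $\mathbb P$. We observe the *incomplete rows* $(x_i\circ r_i,r_i)$, where $r_i\in\{0,1\}^p$.

**Assumption 1.** The law $\mathbb P$ is supported on $B\mathbb B$ for a known $B>0$.

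**Assumption 2.** The $r_{ij}$ are independent Bernoulli variables with a known mean $q\in(0,1]$, and they are independent of the $x_i$.

Known unequal rates $q_j\ge q$ reduce to Assumption 2 by discarding observed entries at random. Some condition on the joint law of the mask is needed. For instance, if every mask hides a coordinate, the uniform laws on the even and the odd vertices of a cube cannot be distinguished.

Our target is the complete-data loss
$$L(M)=\mathbb E\,d(x,M)^2,\qquad L^*=\min_{|M|\le k}L(M).$$
We fix a minimizer $M^*\subset B\mathbb B$ and call its elements the *true centers*. These objects are denoted $L^{**}$ and $M^{**}$ by Guan (2026). The $k$-POD loss is $L_{\rm POD}(M)=\mathbb E\min_{\mu\in M}\|(x-\mu)\circ r\|^2$.

## 3 Main results

### 3.1 Estimating Gaussian features from incomplete rows

We begin with a family of functions that can be estimated in every dimension. Let $\mathcal H$ be the Gaussian Sobolev space of functions $F:\mathbb R^p\to\mathbb C$, with
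$$\|F\|_{\mathcal H}^2=\mathbb E|F(Z)|^2+\mathbb E\|\nabla F(Z)\|^2.$$
For $\theta\ge2$ and $u\in\mathbb R^p$, define
$$\Phi_{\theta,u}(z)=\exp\{\langle z,u\rangle-(\theta+\tfrac12)\|u\|^2\}.$$
Then $\mathbb E\,\Phi_{\theta,u}(Z)=e^{-\theta\|u\|^2}$ and $\nabla\Phi_{\theta,u}=u\,\Phi_{\theta,u}$.

**Lemma 3.1.** *We have $\|\Phi_{\theta,u}\|_{\mathcal H}\le1$. Under Assumption 2, for every integer $J\ge1$ there is a real function $T\in\mathcal H$, depending only on $q,\theta,J$ and $u\circ r$, such that*
$$\|T\|_{\mathcal H}\le3^J,\qquad \|\mathbb E_rT-\Phi_{\theta,u}\|_{\mathcal H}\le(1-q)^J.$$
*The quantities $T(z)$, $\nabla T(z)$ and $\mathbb E\,T(Z)$ can be computed in $O(pJ^2)$ operations.*

The proof is a Hilbert-space version of the analytic continuation used by Moitra and Saks (2013) and Polyanskiy et al. (2017).

We apply the lemma with $u=(x-y)/s$ for known $y$ and $s$, so that $u\circ r$ is observed. Let $\bar T$ be the average of $T$ over $n\ge2$ independent rows, with $J=\lceil(\log n)/4\rceil$. Adding the standard deviation and the bias gives
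$$\big(\mathbb E\|\bar T-\mathbb E_x\Phi_{\theta,u}\|_{\mathcal H}^2\big)^{1/2}\le 3^Jn^{-1/2}+n^{-q/4}\le4n^{-q/5}.\tag{1}$$

### 3.2 A complete surrogate for an incomplete dataset

Until Theorem 3.1, we work under Assumptions 1–2 with $B=1$ and $\varepsilon,\eta\in(0,1/100]$. We put $K=k/\eta\ge100$. The construction has three steps.

**Step 1: anchors.** We first find polynomially many points whose loss is within a constant factor of $L^*$. Candidates are improved by overwriting their coordinates with observed entries, and they are pruned using Lemma 3.1. This resembles the branch-and-prune scheme of Dvir et al. (2012), but it proceeds over distance scales instead of coordinates.

**Lemma 3.2.** *From $K^{C/q}$ incomplete rows, in $pK^{C/q}$ operations, one can compute a set $Y$ with $0\in Y\subset\mathbb B$, $|Y|\le K^4$ and $\mathbb E\,L(Y)\le785L^*+2\eta$.*

**Step 2: small pieces.** Fix $Y$ and set
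$$\Lambda=\lceil48\varepsilon^{-2}\log K\rceil,\qquad N=15\Lambda,\qquad A=K^53^N,\qquad Q=\lceil A^2K^2\rceil.$$
Let $\mathcal T=\{-1,0,\dots,\lceil\log_2(1/\eta)\rceil\}$ and $s_t=(2^t\Lambda)^{-1/2}$. Note that $|\mathcal T|\le K$ and $s_t\le1$. Define the window $\omega(v)=\max\{0,1-|\log_2v|\}$ and its Bernstein approximation
$$\omega_N(v)=\sum_{i=1}^{N-1}\omega\big(\log(N/i)\big)\binom Ni e^{-iv}(1-e^{-v})^{N-i}.$$
Only indices $i>Ne^{-2}>2\Lambda$ contribute. Expanding the last factor gives
$$\omega_N(v)=\sum_{i=2\Lambda}^Nc_ie^{-iv},\qquad\sum_i|c_i|\le3^N.$$

Draw independent standard Gaussian vectors $Z_1,\dots,Z_Q$. For an index $b=(t,y,j)\in\mathcal T\times Y\times\{1,\dots,Q\}$, put $u=(x-y)/s_t$ and
$$\psi_b(x)=\frac{\mathbb 1\{\mathrm{nn}_Y(y+s_tZ_j)=y\}}{Q}\;\omega_N\big(2^t(\|x-y\|^2+\eta)\big)\;e^{\langle Z_j,u\rangle-\|u\|^2/2}.$$
The measure $\psi_b\,d\mathbb P$ is a shell around an anchor, tilted in a random direction. Shells around a rough solution are familiar from coresets (Har-Peled and Mazumdar, 2004). The exponential factor is a positive random feature in the sense of Choromanski et al. (2021).

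Write $a_b=\mathbb E_x\psi_b(x)$ and $h_b=\mathbb E_x[x\psi_b(x)]$. Let $\bar x_b=h_b/a_b\in\mathbb B$, with $\bar x_b=0$ if $a_b=0$. The loss incurred when each piece must be assigned to a single center is
$$L_\psi(M)=\sum_b\min_{\mu\in M}\mathbb E_x\big[\psi_b(x)\|x-\mu\|^2\big]=\Delta+\sum_ba_b\,d(\bar x_b,M)^2,$$
where $\Delta=\sum_b\mathbb E_x[\psi_b(x)\|x-\bar x_b\|^2]\ge0$ does not depend on $M$.

**Lemma 3.3.** *Conditionally on $Y$, the following statements hold.*

*(i) There is a random variable $E_1\ge0$ with $\mathbb E\,E_1\le8\eta$ such that $(1-42\varepsilon)L(M)\le L_\psi(M)+E_1$ for all finite $M\subset\mathbb B$.*

*(ii) $\mathbb E\,L_\psi(M^*)\le(1+44\varepsilon)L^*+46\varepsilon L(Y)+13\eta$.*

**Step 3: masses and means.** Put $c_{b,i}=Q^{-1}\mathbb 1\{\mathrm{nn}_Y(y+s_tZ_j)=y\}\,c_ie^{-i2^t\eta}$. Since $2^t\|x-y\|^2=\|u\|^2/\Lambda$, we have
$$\psi_b(x)=\sum_{i=2\Lambda}^Nc_{b,i}\Phi_{i/\Lambda,u}(Z_j),\qquad x\psi_b(x)=\sum_{i=2\Lambda}^Nc_{b,i}\big(y\Phi_{i/\Lambda,u}+s_t\nabla\Phi_{i/\Lambda,u}\big)(Z_j).\tag{2}$$
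Take $n_1=\lceil(4AK)^{5/q}\rceil$ fresh rows. Define $\hat a_b$ and $\hat h_b$ by replacing each $\Phi_{i/\Lambda,u}$ in (2) with the corresponding average $\bar T$. Discard the indices with $\hat a_b\le0$. For the others, let $\hat x_b$ be the projection of $\hat h_b/\hat a_b$ onto $\mathbb B$. The *surrogate dataset* consists of the points $\hat x_b$ with weights $\hat a_b$, and its $k$-means loss is
$$\widehat L(M)=\sum_{b:\,\hat a_b>0}\hat a_b\,d(\hat x_b,M)^2.$$

**Lemma 3.4.** *There is a random variable $E_2$ with $\mathbb E\,E_2\le16\eta$ such that $|\Delta+\widehat L(M)-L_\psi(M)|\le E_2$ for all finite $M\subset\mathbb B$.*

The three steps give our main result.

**Theorem 3.1.** *Let Assumptions 1–2 hold, and let $k\ge1$ and $\varepsilon,\eta\in(0,1/2]$. There is a randomized algorithm that uses at most*
$$(k/\eta)^{C/(q\varepsilon^2)}$$
*incomplete rows and $p\,(k/\eta)^{C/(q\varepsilon^2)}$ operations, and returns a positively weighted finite subset of $B\mathbb B$. Let $\widehat L$ be the $k$-means loss of this set. There is a random variable $U\ge L^*$ with*
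$$\mathbb E\,U\le(1+\varepsilon)L^*+\eta B^2$$
*such that, simultaneously for all $\alpha\ge1$ and all $M\subset B\mathbb B$ with $|M|\le k$,*
$$\widehat L(M)\le\alpha\min_{|M'|\le k}\widehat L(M')\quad\Longrightarrow\quad L(M)\le\alpha U.$$

For fixed $q$ and $\varepsilon$, the additive term decreases polynomially in the number of rows. Such a term is needed even for complete data, because a distant atom of very small mass is unlikely to be sampled.

**Corollary 3.1.** *One call to any $\alpha$-approximation algorithm for weighted complete-data $k$-means yields centers $\widehat M$ with*
$$\mathbb E\,L(\widehat M)\le\alpha\{(1+\varepsilon)L^*+\eta B^2\}.$$
*The same holds for every fixed matrix with at least $(k/\eta)^{C/(q\varepsilon^2)}$ rows of norm at most $B$, whose entries are erased as in Assumption 2. In that case $L$ is the average loss over the complete rows of the matrix.*

Thus, for fixed $q$, each polynomial-time approximation ratio for weighted complete data carries over to incomplete data, up to $\varepsilon$ and $\eta$. Here $k$ and $p$ may both be large. Minimizing $\widehat L$ exactly and letting $\varepsilon$ tend to zero gives the next result.

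**Corollary 3.2.** *Under Assumptions 1–2, for $k\ge2$ and $n\ge3$ there is an estimator $\widehat M_n$ such that, for every $p$,*
$$\mathbb E\,L(\widehat M_n)-L^*\le CB^2\sqrt{\frac{\log(k\log n)}{q\log n}}.$$
*For any fixed $\mathbb P$ with a unique minimizer $M^*$, we have $\widehat M_n\to M^*$ in probability in Hausdorff distance.*

The true centers may agree in all but one coordinate. The following example shows that $k$-POD has no comparable guarantee, even with infinitely many rows.

**Example 3.1.** Let $p=k\ge2$ and $\lambda=1/(100k)$. Give mass $\lambda$ to $0$, mass $8\lambda q^{k-1}$ to the basis vector $e_k$, and equal shares of the remaining mass to $e_1,\dots,e_{k-1}$. The centers $0,e_1,\dots,e_{k-1}$ show that $L^*\le8\lambda q^{k-1}$.

Let $M^\circ$ minimize $L_{\rm POD}$. Then
$$q^kL(M^\circ)\le L_{\rm POD}(M^\circ)\le L_{\rm POD}(\{e_1,\dots,e_k\})=\lambda q^k.$$
Hence each of $e_1,\dots,e_{k-1}$ has a center within $\sqrt{2k\lambda}<1/3$. Suppose the remaining center were within $1/3$ of $0$. Then every center would have last coordinate at most $1/3$, and $e_k$ alone would contribute at least $\frac49q\cdot8\lambda q^{k-1}>\lambda q^k$ to $L_{\rm POD}$. This is impossible, so
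$$L(M^\circ)\ge\frac1{900k}\ge\frac{q^{1-k}}{72}L^*.$$
For fixed $q<1$, the approximation ratio of $k$-POD is therefore exponential in $k$. Seeing one complete row takes $q^{-k}$ rows on average. In contrast, Corollary 3.1 reaches loss $O(k^{-2})$ from polynomially many rows.

### 3.3 How many incomplete rows are necessary?

Let $n^*(k,q,\varepsilon,\eta)$ be the least $n$ with the following property. In every dimension, some possibly randomized estimator based on $n$ incomplete rows returns at most $k$ centers and satisfies $\mathbb E\,L(\widehat M)\le(1+\varepsilon)L^*+\eta$ for all $\mathbb P$ on $\mathbb B$. No limit is placed on computation.

To bound $n^*$ from below, we fix $k-1$ centers with heavy atoms. The best position for the last center then depends on a testing problem.

**Lemma 3.5.** *Let $k\ge100$, and let $P_0,P_1$ be laws on $k\mathbb B$. Let $S_0$ be a nonempty set of at most $k-2$ unit vectors with pairwise distances at least $1/k$. Define*
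$$G_\sigma=\mathbb E_{P_\sigma}\big(d(x,S_0)^2-\|x\|^2\big)_+,\qquad g=G_0-G_1,\qquad D=1+\max_\sigma\mathbb E_{P_\sigma}d(x,S_0)^2.$$
*Suppose that $G_0\le1$, $g\ge1/k$, $D\le k$ and $\|\mathbb E_{P_1}xx^T\|_{\rm op}\le g/8$. Then, for $\varepsilon\le g/(64D)$,*
$$n^*(k,q,\varepsilon,k^{-14})\ge\frac1{2\,\mathrm{TV}},$$
*where $\mathrm{TV}$ is the total variation distance between the laws of $(x\circ r,r)$ under $P_0$ and $P_1$.*

**Theorem 3.2.** *(a) For every $\delta,q_0\in(0,1)$ there are $c,\varepsilon_0>0$, depending only on $\delta$ and $q_0$, such that for all $q\le q_0$, $\varepsilon\le\varepsilon_0$ and $k\ge k_0(\delta,q_0,\varepsilon)$,*
$$n^*(k,q,\varepsilon,k^{-14})\ge k^{\,c\,\varepsilon^{-2+\delta}\log(1/q)}.$$

*(b) There are absolute constants $c,\varepsilon_1,q_1>0$ such that, for $q\le q_1$ and $k=\lceil q^{-2}\rceil$,*
$$n^*(k,q,\varepsilon_1,k^{-14})\ge e^{c/q}.$$

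Let $\chi(q,\varepsilon)$ be the least exponent for which $n^*\le(k/\eta)^{\chi}$ holds for all $k$ and all $\eta\le1/2$. Theorems 3.1 and 3.2 together give
$$\chi(q,\varepsilon)=\varepsilon^{-2+o(1)}\quad(q<1\text{ fixed},\ \varepsilon\to0),\qquad \chi(q,\varepsilon)=q^{-1+o(1)}\quad(\varepsilon\le\varepsilon_1\text{ fixed},\ q\to0).$$
In particular, no polynomial sample bound holds with $\varepsilon=0$, however small the fixed positive missing rate is. For complete data such a bound does hold (Biau et al., 2008).

Part (a) combines a theorem of Sherstov (2022), the link between approximate degree and local indistinguishability (Bogdanov et al., 2016), and coset coding (Ozarow and Wyner, 1984). Part (b) adapts the dual polynomial of Špalek (2008), a variant of which Kou et al. (2026) use for erased classification data.

## 4 Conclusions

When entries are erased independently at a fixed rate, $k$-means keeps its complete-data approximation guarantees up to a factor $1+\varepsilon$ and a polynomially small additive term. The number of rows needed is polynomial in $k$ and independent of the dimension. Coordinatewise separation is not needed to estimate the true centers. The real cost of missingness lies in the degree of the polynomial, whose growth we have determined in $\varepsilon$ and in $q$ separately.

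The results have several limitations. The constants in the exponent are large, so the construction is not yet a practical procedure, and we report no simulations. The term $\varepsilon L^*$ includes the variance of noise coordinates, so a weak signal among many such coordinates calls for a small $\varepsilon$. We assume known observation rates and an independent mask. Finally, we have not shown that the product $1/(q\varepsilon^2)$ is optimal when both parameters tend to zero.

## Appendix A: Proofs

### A.1 Proofs of Section 3.1

#### A.1.1 Proof of Lemma 3.1

For $\xi\in\mathbb C$, define an element of $\mathcal H$ by
$$G_u(\xi)=\prod_{j=1}^pf_j,\qquad f_j=\xi+(1-\xi)\varphi_j,\qquad\varphi_j(z_j)=e^{z_ju_j-(\theta+1/2)u_j^2}.$$
We have $\mathbb E\varphi_j=e^{-\theta u_j^2}$. Since $\theta\ge2$,
$$\mathbb E\varphi_j^2+\mathbb E(\varphi_j')^2=(1+u_j^2)e^{(1-2\theta)u_j^2}\le e^{-\theta u_j^2}.$$
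Using $2\,\mathrm{Re}(\bar\xi(1-\xi))+|1-\xi|^2=1-|\xi|^2$, we obtain for $|\xi|\le1$
$$\mathbb E|f_j|^2+\mathbb E|f_j'|^2\le|\xi|^2+(1-|\xi|^2)e^{-\theta u_j^2}\le1.$$
The coordinates of $Z$ are independent, so $\|\prod_jf_j\|_{\mathcal H}^2\le\prod_j(\mathbb E|f_j|^2+\mathbb E|f_j'|^2)$. Therefore
$$\|G_u(\xi)\|_{\mathcal H}\le1\qquad\text{for all }u\text{ and all }|\xi|\le1.\tag{A.1}$$
Since $G_u(0)=\Phi_{\theta,u}$, this proves the first claim.

Put $\tau=1-q$. A missing coordinate contributes the factor $1$ to $G_{u\circ r}(\xi)$. Hence $\mathbb E_rG_{u\circ r}(\xi)=G_u(\tau+q\xi)$. Define
$$\xi(\zeta)=-\frac{(1+\tau)\zeta}{1-\tau\zeta},\qquad\text{so that}\qquad\tau+q\xi(\zeta)=\frac{\tau-\zeta}{1-\tau\zeta}.$$
Expand $G_{u\circ r}(\xi(\zeta))=\sum_{m\ge0}g_m\zeta^m$. The $g_m$ are real functions. We have $|\xi(\zeta)|\le1$ when $|\zeta|\le1/3$, so (A.1) and Cauchy's estimate give $\|g_m\|_{\mathcal H}\le3^m$. Set
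$$T=\sum_{m=0}^{J-1}(\tau^m-\tau^{2J-m})g_m,$$
with $0^0=1$. Weights of this form are classical in the approximation of bounded analytic functions (Babenko, 1958). They lie in $[0,1]$, so $\|T\|_{\mathcal H}\le3^J$.

Now consider $F(\zeta)=G_u\big((\tau-\zeta)/(1-\tau\zeta)\big)$. It is holomorphic near the closed unit disc, and by (A.1) it has norm at most $1$ on that disc. Its Taylor coefficients are $\mathbb E_rg_m$, and $F(\tau)=\Phi_{\theta,u}$. Thus
$$\Phi_{\theta,u}-\mathbb E_rT=\tau^J\sum_{m\ge0}\tau^{|m-J|}\,\mathbb E_rg_m=\frac{\tau^J}{2\pi}\int_0^{2\pi}F(e^{\mathrm it})e^{-\mathrm iJt}\Big(\sum_{l\in\mathbb Z}\tau^{|l|}e^{\mathrm ilt}\Big)dt.$$
The last sum is the Poisson kernel, which is nonnegative and has mean $1$. The bias bound follows.

Finally, $T(z)$ is computed by multiplying $p$ power series modulo $\zeta^J$. Products of their prefixes and suffixes give all partial derivatives at the same order of cost. Replacing $\varphi_j$ by $e^{-\theta(u_jr_j)^2}$ gives $\mathbb E\,T(Z)$. ∎

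### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Lemma 3.2

*The algorithm.* Put
$$m=\lceil7/q\rceil,\qquad N_0=\lceil8K^m\log K\rceil,\qquad n_0=\lceil K^{20/q}\rceil,\qquad t_{\max}=\lceil\log_2K\rceil.$$
Start with $Y_0=\{0\}$. In round $t=1,\dots,t_{\max}$, let $\rho=2^{-t}/7$ and proceed as follows.

1. Draw $N_0$ fresh groups of $m$ rows. For each $y\in Y_{t-1}$ and each group, form a candidate by overwriting $y$ with the observed entries of the $m$ rows in turn.
2. For each candidate $y'$, use $n_0$ fresh rows to estimate
$$\kappa(y')=\mathbb E_x\exp\{-\|x-y'\|^2(\log K)/(2\rho^2)\}.$$
The estimate is $\hat\kappa(y')=\mathbb E_Z\bar T(Z)$, with $\theta=2$ and $u=(x-y')\sqrt{\log K}/(2\rho)$.
3. Among the candidates with $\hat\kappa\ge\frac34K^{-2}$, let $Y_t$ be a maximal subset with pairwise distances greater than $6\rho$. If it has more than $4K^2$ points, keep only $\lfloor4K^2\rfloor$ of them.

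The output $Y$ is the projection of $\bigcup_{t\ge0}Y_t$ onto $\mathbb B$. Projection does not increase distances to points of $\mathbb B$. The bounds on $|Y|$, the number of rows and the running time follow directly. There are at most $K^{m+5}$ candidates in total.

*Accuracy of the estimates.* By Lemma 3.1, $\hat\kappa$ has bias at most $n_0^{-q/4}\le K^{-2}/8$. It is an average of independent variables bounded in absolute value by $3^J$, and $9^J\le9n_0^{0.55}$. Hoeffding's inequality gives
$$\Pr\big(|\hat\kappa-\kappa|>K^{-2}/4\big)\le2\exp\{-n_0^{0.45}/(1152K^4)\}\le2\exp(-K^{3/q}).$$
By a union bound, all estimates are accurate to within $K^{-2}/4$, except with probability at most $K^{-2}$.

When they are accurate, each retained point $y'$ has $\kappa(y')\ge K^{-2}/2$. Also $\kappa(y')\le\mathbb P(\|x-y'\|\le3\rho)+K^{-9/2}$. Thus the balls of radius $3\rho$ around the points of $Y_t$ are disjoint and each has mass at least $K^{-2}/4$. The truncation in step 3 is therefore not used.

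*Progress of the candidates.* Let the Voronoi cell of $\mu_l\in M^*$ have mass $\pi_l$. Call it *heavy* if $\pi_l\ge1/K$. By optimality, $\mu_l$ is then the mean of its cell. Let $\sigma_l^2$ be the mean squared distance to $\mu_l$ within the cell.

Suppose that cell $l$ is heavy, that $\sigma_l\le\rho/2$, and that some $y\in Y_{t-1}$ has $\|y-\mu_l\|\le14\rho$. A group lies entirely in this cell with probability at least $K^{-m}$. Conditionally on that event, the resulting candidate satisfies
$$\mathbb E\|y'-\mu_l\|^2\le(1-q)^m\|y-\mu_l\|^2+\sigma_l^2\le(196e^{-7}+\tfrac14)\rho^2\le\rho^2/2,$$
because the masks are independent of the data. By Markov's inequality, the probability that no candidate is within $\rho$ of $\mu_l$ is at most $(1-K^{-m}/2)^{N_0}\le K^{-4}$. Over all cells and rounds, these failures have total probability at most $K^{-2}$.

A candidate within $\rho$ of $\mu_l$ satisfies, by Jensen's inequality,
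$$\kappa(y')\ge\pi_l\exp\{-(\sigma_l^2+\rho^2)(\log K)/(2\rho^2)\}\ge K^{-2}.$$
It passes the threshold in step 3, and maximality gives $d(\mu_l,Y_t)\le7\rho=2^{-t}$.

*Conclusion.* We have $d(\mu_l,Y_0)\le1$. By induction, outside an event of probability $2K^{-2}$, every heavy cell satisfies $d(\mu_l,Y_t)\le2^{-t}$ for all $t\le t_{\max}$ with $14\sigma_l\le2^{-t}$. Take the largest such $t$, or use $Y_0$ if there is none. This gives $d(\mu_l,Y)\le\max\{28\sigma_l,1/K\}$.

A heavy cell contributes at most $\pi_l(\sigma_l^2+d(\mu_l,Y)^2)$ to $L(Y)$. The other cells have total mass at most $k/K=\eta$, and $d(x,Y)\le1$ always holds. Hence
$$\mathbb E\,L(Y)\le785L^*+\eta+3K^{-2}\le785L^*+2\eta.\qquad∎$$

#### A.2.2 Proof of Lemma 3.3

*The window.* Let $w(a)=\omega(-\log a)$ on $(0,1)$, with $w(0)=w(1)=0$. This function is $6$-Lipschitz and is supported on $[e^{-2},e^{-1/2}]$. Moreover, $\omega_N(v)=\mathbb E\,w(X/N)$ for $X\sim\mathrm{Bin}(N,e^{-v})$. It follows that
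$$0\le\omega_N\le1,\qquad|\omega_N-\omega|\le3/\sqrt N\le\varepsilon.\tag{A.2}$$
If $v\notin(1/4,4)$, then $e^{-v}$ is at distance at least $1/10$ from the support of $w$. By Hoeffding's inequality,
$$\omega_N(v)\le e^{-N/50}\le K^{-2}\qquad\text{for }v\notin(1/4,4).\tag{A.3}$$

*Nearest points under noise.* Fix $x\in\mathbb B$ and a set $S$ with $|S|\le K^4$. Put $y_0=\mathrm{nn}_S(x)$. With probability at least $1-K^{-2}$,
$$\langle Z,y-y_0\rangle\le\sqrt{12\log K}\,\|y-y_0\|\qquad\text{for all }y\in S.$$
On this event, the point $y_1=\mathrm{nn}_S(x+s_tZ)$ satisfies
$$\|x-y_1\|^2-\|x-y_0\|^2\le2s_t\langle Z,y_1-y_0\rangle\le\varepsilon2^{-t/2}\big(\|x-y_1\|+\|x-y_0\|\big).$$
Consequently,
$$\|x-\mathrm{nn}_S(x+s_tZ)\|\le d(x,S)+\varepsilon2^{-t/2}\qquad\text{for all }t\in\mathcal T.\tag{A.4}$$
Let $\mathcal G$ be the event that (A.4) holds for both $S=Y$ and $S=M^*$. Then $\Pr(\mathcal G)\ge1-2K^{-2}$.

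*The sum over scales.* Define
$$R=d(x,Y)^2+\eta\in[\eta,2],\qquad v_t=2^tR,\qquad\hat v_t=2^t\big(\|x-\mathrm{nn}_Y(x+s_tZ)\|^2+\eta\big).$$
The choice of $\mathcal T$ gives $\sum_t\omega(v_t)=1$. On $\mathcal G$ we have $\sqrt{v_t}\le\sqrt{\hat v_t}\le\sqrt{v_t}+\varepsilon$.

Call $t$ *active* if $v_t\in[1/16,4]$. There are at most seven active scales, and they include every $t$ with $\omega(v_t)>0$. The map $a\mapsto\omega(a^2)$ is $5$-Lipschitz. By (A.2) and (A.3), on $\mathcal G$,
$$\Big|\sum_{t\text{ active}}\omega_N(\hat v_t)-1\Big|\le42\varepsilon,\qquad\omega_N(\hat v_t)\le K^{-2}\ \text{ for inactive }t.\tag{A.5}$$

*Change of measure.* The factor $e^{\langle Z,u\rangle-\|u\|^2/2}$ shifts the mean of $Z$ to $u$, and $y+s_tu=x$. Summing over $y$ and $j$, we obtain for every bounded measurable $F$
$$\mathbb E\sum_{b=(t,y,j)}\psi_b(x)F(y+s_tZ_j)=\sum_{t\in\mathcal T}\mathbb E\big[\omega_N(\hat v_t)F(x+s_tZ)\big].\tag{A.6}$$

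*Proof of (i).* Let $\Psi(x)=\sum_b\psi_b(x)$. Taking $F=1$ in (A.6) and using (A.5) gives $\mathbb E\Psi(x)\ge1-42\varepsilon-\eta$.

By (2) and Lemma 3.1, $\Psi(x)$ is an average of $Q$ independent variables, each with $L^2$ norm at most $|\mathcal T||Y|3^N\le A$. Hence $\mathbb E|\Psi(x)-\mathbb E\Psi(x)|\le A/\sqrt Q\le\eta$. The variable $E_1=4\,\mathbb E_x(1-42\varepsilon-\Psi(x))_+$ therefore has mean at most $8\eta$. Since $\psi_b\ge0$ and $d(x,M)^2\le4$,
$$L_\psi(M)\ge\mathbb E_x\big[\Psi(x)d(x,M)^2\big]\ge(1-42\varepsilon)L(M)-E_1.$$

*Proof of (ii).* Assign the piece $b=(t,y,j)$ to the center $\mathrm{nn}_{M^*}(y+s_tZ_j)$, which does not depend on $x$. Applying (A.6) with $F(z)=\|x-\mathrm{nn}_{M^*}(z)\|^2$ gives
$$\mathbb E\,L_\psi(M^*)\le\mathbb E_x\mathbb E_Z\sum_t\omega_N(\hat v_t)\|x-\mathrm{nn}_{M^*}(x+s_tZ)\|^2.$$
An active scale has $2^{-t}\le16R$. On $\mathcal G$, (A.4) bounds the squared distance at such a scale by
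$$\big(d(x,M^*)+4\varepsilon\sqrt R\big)^2\le(1+\varepsilon)d(x,M^*)^2+32\varepsilon R.$$
The inactive scales on $\mathcal G$ contribute at most $4|\mathcal T|K^{-2}$. The complement of $\mathcal G$ contributes at most $8|\mathcal T|K^{-2}$. By (A.5),
$$\mathbb E\,L_\psi(M^*)\le(1+42\varepsilon)\big\{(1+\varepsilon)L^*+32\varepsilon(L(Y)+\eta)\big\}+12\eta.$$
This implies (ii), because $\varepsilon\le1/100$. ∎

#### A.2.3 Proof of Lemma 3.4

Condition on $Y$. By (1) and the choice of $n_1$, each average $\bar T$ has root mean squared error at most $1/(AK)$ in $\mathcal H$. Each $Z_j$ is independent of the rows. Hence the error of $\bar T(Z_j)$ and the error of $\nabla\bar T(Z_j)$ both have expected norm at most $1/(AK)$.

We have $|c_{b,i}|\le|c_i|/Q$, $\|y\|\le1$, $s_t\le1$ and $|\mathcal T||Y|3^N\le A$. Summing (2) over $b$ gives
$$\mathbb E\sum_b|\hat a_b-a_b|\le\eta,\qquad\mathbb E\sum_b\|\hat h_b-h_b\|\le2\eta.$$

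Suppose that $\hat a_b>0$. Projection onto $\mathbb B$ is nonexpansive, so
$$\hat a_b\|\hat x_b-\bar x_b\|\le\|\hat h_b-\hat a_b\bar x_b\|\le\|\hat h_b-h_b\|+|\hat a_b-a_b|.$$
On $\mathbb B$, the function $d(\cdot,M)^2$ is bounded by $4$ and is $4$-Lipschitz. Therefore
$$\big|\hat a_bd(\hat x_b,M)^2-a_bd(\bar x_b,M)^2\big|\le8|\hat a_b-a_b|+4\|\hat h_b-h_b\|.$$
If $\hat a_b\le0$, the omitted term is at most $4a_b\le4|\hat a_b-a_b|$. We may thus take $E_2=\sum_b(8|\hat a_b-a_b|+4\|\hat h_b-h_b\|)$. ∎

#### A.2.4 Proof of Theorem 3.1

Rescale so that $B=1$, and first let $\varepsilon,\eta\le1/100$. Define
$$U=\frac{L_\psi(M^*)+E_1+2E_2}{1-42\varepsilon}.$$
Lemma 3.3(i) gives $U\ge L^*$. Lemmas 3.2–3.4 give $\mathbb E\,U\le(1+C_1\varepsilon)L^*+C_1\eta$ for an absolute constant $C_1\ge100$.

Let $M$ be as in the theorem. Since $\Delta\ge0$ and $\alpha\ge1$,
$$\begin{aligned}(1-42\varepsilon)L(M)&\le\Delta+\widehat L(M)+E_1+E_2\\&\le\alpha\{\Delta+\widehat L(M^*)\}+E_1+E_2\\&\le\alpha\{L_\psi(M^*)+E_1+2E_2\}.\end{aligned}$$
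Thus $L(M)\le\alpha U$.

The numbers $A$ and $Q$ are at most $K^{C/\varepsilon^2}$, so $n_1\le K^{C/(q\varepsilon^2)}$. Steps 2 and 3 require $|\mathcal T||Y|Q$ nearest-anchor computations and at most $|\mathcal T||Y|QNn_1$ evaluations from Lemma 3.1. Together with Lemma 3.2, this gives the stated bounds on rows and operations.

Finally, replace $(\varepsilon,\eta)$ by $(\varepsilon/C_1,\eta/C_1)$. Since $k/\eta\ge2$, this changes only the constant in the exponent. ∎

#### A.2.5 Proof of Corollary 3.1

Run the approximation algorithm on the surrogate and project its centers onto $B\mathbb B$. Projection does not increase $\widehat L$, so Theorem 3.1 applies.

For a fixed matrix with $n$ rows, let $n'$ be the sample size in Theorem 3.1 with $\eta/2$ in place of $\eta$. Draw $n'$ row indices independently and uniformly. The resulting data can be coupled with an independent sample from the empirical law, having fresh masks, so that the two agree unless an index repeats. A repetition has probability at most $n'^2/(2n)$, and the loss is always at most $4B^2$. It suffices to take $n\ge4n'^2/\eta$. ∎

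#### A.2.6 Proof of Corollary 3.2

Put $\varepsilon=\eta=\{C_2\log(k\log n)/(q\log n)\}^{1/2}$, with $C_2$ large. If $\varepsilon>1/2$, return $\{0\}$, whose loss is at most $B^2$. Otherwise, $1/\eta\le\log n$, so $(k/\eta)^{C/(q\varepsilon^2)}\le n$. Theorem 3.1 with $\alpha=1$ then gives expected excess risk at most $2\varepsilon B^2$.

The nonempty subsets of $B\mathbb B$ with at most $k$ points form a compact space in Hausdorff distance, and $L$ is continuous on it. If $M^*$ is unique, then $L-L^*$ is bounded away from zero outside each neighborhood of $M^*$. Markov's inequality gives the convergence. ∎

### A.3 Proofs of Section 3.3

#### A.3.1 Proof of Lemma 3.5

Add $k-1-|S_0|\ge1$ new coordinates. Let $S$ consist of $S_0$ and the points $10k\,e$, where $e$ ranges over the new basis vectors. Thus $|S|=k-1$. For one new basis vector $e$, put $z=(10k+1)e$.

With $\lambda=k^{-9}$ and $\bar G=(G_0+G_1)/2$, define
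$$\mathbb P_\sigma=(1-\lambda-\lambda\bar G)\,\mathrm{Unif}(S)+\lambda P_\sigma+\lambda\bar G\,\delta_z.$$
These laws satisfy Assumption 1 with $B=11k$. Let $L_\sigma$ be their losses, and put $V_\sigma=\mathbb E_{P_\sigma}d(x,S_0)^2$. The center sets $S\cup\{0\}$ and $S\cup\{z\}$ show, respectively, that
$$L_0^*\le\lambda(V_0-g/2),\qquad L_1^*\le\lambda V_1.\tag{A.7}$$

We claim that no set $M$ of at most $k$ centers has excess risk at most $\lambda g/8$ under both laws. Suppose that $M$ does. Then $L_\sigma(M)\le\lambda D\le k^{-8}$. Each point of $S$ has mass at least $1/(2k)$, so it has a center within $k^{-3}$. These $k-1$ centers are distinct. Let $\mu$ be the remaining center, or any point of $S$ if there is none.

For every $x$ we have $d(x,M)\ge d(x,S\cup\{\mu\})-k^{-3}$. On the supports of $P_0$ and $P_1$ we have $d(x,S)=d(x,S_0)\le2k$. Also $d(z,S)=1$. Since $5k^{-2}\le g/8$, it follows that
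$$L_\sigma(M)/\lambda\ge\mathbb E_{P_\sigma}d(x,S\cup\{\mu\})^2+\bar G\,d(z,S\cup\{\mu\})^2-g/8.$$

If $\|\mu\|>5k$, then $\mu$ is not nearest to any point in the support of $P_0$. Hence $L_0(M)\ge\lambda(V_0-g/8)$. By (A.7), the excess risk under $\mathbb P_0$ is at least $3\lambda g/8$.

If $\|\mu\|\le5k$, then $d(z,S\cup\{\mu\})=1$. Write $\mu=\|\mu\|e'$ with $e'$ a unit vector. Then $\|x-\mu\|^2\ge\|x\|^2-\langle x,e'\rangle^2$, so
$$L_1(M)/\lambda\ge(V_1-G_1-g/8)+\bar G-g/8=V_1+g/4.$$
The excess risk under $\mathbb P_1$ is then at least $\lambda g/4$. Both cases contradict the choice of $M$, which proves the claim.

After rescaling, an estimator attaining $n^*$ has expected excess risk at most $\varepsilon\lambda D+121k^{-12}\le\lambda g/32$ under each law. By Markov's inequality, its excess risk under the true law is at most $\lambda g/8$ with probability at least $3/4$. By the claim, the two corresponding events are disjoint. The two laws of the sample therefore have total variation distance at least $1/2$. That distance is at most $n^*\cdot\mathrm{TV}$. ∎

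#### A.3.2 Proof of Theorem 3.2(a)

*A Boolean function.* For $f:\{0,1\}^m\to\{0,1\}$, let $d_f\le m$ be the least degree of a real polynomial that approximates $f$ within $1/3$ at every point. We use the following result of Sherstov (2022, Theorem 1.1).

> For every $\delta>0$ there are an integer $w\ge1$ and a constant $c_0>0$ such that, for all large $m$, some $f$ computable by a DNF formula of width at most $w$ has $d_f\ge c_0m^{1-\delta/2}$.

The width condition implies that each input with $f=1$ has $w$ coordinates whose values force $f=1$.

By linear programming duality, there is a function $\phi$ with $\|\phi\|_1=1$ and $\sum\phi f>1/3$ that is orthogonal to all polynomials of degree less than $d_f$. Put $\nu_1=2\phi_+$ and $\nu_0=2\phi_-$. These are probability measures with the same marginals on every set of fewer than $d_f$ coordinates, and $\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f>2/3$.

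*A code.* Let $\rho=\min\{1,\log_2(1/q_0)\}/8$. Choose $\gamma\in(0,1/4)$ whose binary entropy satisfies $H_2(\gamma)<\rho$. Set
$$m=\lfloor\gamma^2/(96^2w\varepsilon^2)\rfloor,\qquad\ell=\lfloor(\log_2k)/(2w)\rfloor,\qquad h=\lfloor\rho\ell\rfloor.$$
Take $\varepsilon_0$ so small that $m\ge4w$ and Sherstov's bound applies.

For large $k$ there is an $(h+1)\times\ell$ matrix over $\mathbb F_2$ with two properties:

1. Every nontrivial combination of its rows has Hamming weight at least $\ell/4$.
2. The kernel $\mathcal C$ of its first $h$ rows has minimum distance at least $\gamma\ell$.

Indeed, a uniformly random matrix fails with probability at most $2^{h+1}e^{-\ell/8}+2^{H_2(\gamma)\ell-h}$, which tends to zero.

Call the inner product of a word in $\mathcal C$ with the last row its *label*. The rows are linearly independent, so both labels occur. Say that a set of positions *leaks* if it contains the support of a nontrivial combination of the rows. If a set does not leak, the kernel of the whole matrix projects onto all binary strings on that set. A uniform word with a prescribed label is then uniform on that set. A randomly observed set leaks with probability at most $2^{h+1}q^{\ell/4}\le2q^{\ell/8}$.

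*The two laws.* To draw $x\sim P_\sigma$, first draw $m$ labels from $\nu_\sigma$. Independently for each label, draw a uniform word of $\mathcal C$ with that label. Concatenate the words, convert the bits to signs, divide by $\sqrt{m\ell}$, and append a zero coordinate with basis vector $e_0$.

Then $\|x\|=1$. For large $\ell$, sets of at most two positions do not leak, so $\|\mathbb E\,xx^T\|_{\rm op}=1/(m\ell)$. Given a mask with fewer than $d_f$ leaking blocks, the observed entries have the same law under $P_0$ and $P_1$. Therefore
$$\mathrm{TV}\le2^m(2q^{\ell/8})^{d_f}\le4^mq^{\ell d_f/8}.\tag{A.8}$$

*The fixed centers.* Any choice of codewords on $w$ blocks defines a unit vector $s$, whose entries are the corresponding signs divided by $\sqrt{w\ell}$ on those blocks and zero elsewhere. Put $a=1-2\gamma/w\in(1/2,1)$. Let $S_0$ contain two types of points:

- every such $s$ whose labels force $f=1$;
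- the vectors $as+\sqrt{1-a^2}\,e_0$, for every such $s$ supported on the first $w$ blocks.

Fix $x$ in either support, and write $f(x)$ for the value of $f$ at its labels. The largest inner product of $x$ with a point of the second type is $a\sqrt{w/m}$. If $f(x)=1$, the largest inner product with a point of the first type is $\sqrt{w/m}$. If $f(x)=0$, each point of the first type has a different codeword from $x$ in some block, so the inner product is at most $a\sqrt{w/m}$. Thus
$$F(x):=\max_{s\in S_0}\langle x,s\rangle=\sqrt{w/m}\,\{a+(1-a)f(x)\}\in[0,1/2].$$
Since $d(x,S_0)^2-\|x\|^2=1-2F(x)$, we obtain $G_0\le1$, $D\le3$ and
$$g\ge\frac43(1-a)\sqrt{\frac wm}\ge\frac{2\gamma}{\sqrt{wm}}\ge192\varepsilon.$$

Also $|S_0|\le(m^w+1)2^{w\ell}\le(m^w+1)\sqrt k$. Distinct points of $S_0$ are at distance at least $\min\{(w\ell)^{-1/2},\sqrt{1-a^2}\}$. All hypotheses of Lemma 3.5 therefore hold for large $k$. By (A.8),
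$$n^*\ge\tfrac12\,4^{-m}q^{-\ell d_f/8}\ge q^{-\ell d_f/16}$$
once $k\ge k_0(\delta,q_0,\varepsilon)$. Finally, $\ell\ge c\log k$ and $d_f\ge c\,\varepsilon^{-2+\delta}$, with $c$ depending only on $\delta$ and $q_0$. ∎

#### A.3.3 Proof of Theorem 3.2(b)

Let $m=\lfloor1/(10q)\rfloor\ge2$ and $\mathcal J=\{0,2,3\}\cup\{i^2:1\le i\le m\}$. For $j\in\mathcal J$, define
$$\phi_j=\frac{\prod_{s\in\mathcal J\setminus\{0\}}(-s)}{\prod_{s\in\mathcal J\setminus\{j\}}(j-s)}.$$
These are multiples of the divided-difference weights on $\mathcal J$. Hence $\sum_j\phi_jF(j)=0$ for every polynomial $F$ of degree at most $m+1$. Also $\phi_0=1$.

The identity $\prod_{0\le l\le m,\ l\ne i}|i^2-l^2|=(m-i)!(m+i)!/2$, valid for $1\le i\le m$, gives
$$|\phi_{i^2}|=\frac{12\,(m!)^2}{(m-i)!\,(m+i)!\,|i^2-2|\,|i^2-3|}\le\frac{12}{|i^2-2|\,|i^2-3|}.$$
The remaining weights are $|\phi_2|=3\prod_{i\le m}|1-2/i^2|^{-1}$ and $|\phi_3|=2\prod_{i\le m}|1-3/i^2|^{-1}$, which are bounded uniformly in $m$. Consequently,
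$$\sum_j|\phi_j|(1+j)\le C,\qquad\sum_j|\phi_j|j^2\le Cm.\tag{A.9}$$

The positive and negative parts of $\phi$ have the same total mass, which lies in $[1,C]$. Normalize them to obtain probability measures $\nu_0$ and $\nu_1$, respectively. Under $P_\sigma$, draw $j\sim\nu_\sigma$ and let $x\in\{0,1\}^{m^2}$ be uniform among the vectors with $j$ ones. Let $S_0$ be the set of basis vectors of $\mathbb R^{m^2}$.

Here $(d(x,S_0)^2-\|x\|^2)_+=\mathbb 1\{x=0\}$ and $d(x,S_0)^2\le j+1$. Thus $G_1=0$, $1/C\le g=G_0\le1$ and $D\le C$. The symmetric matrix $\mathbb E\,xx^T$ has nonnegative entries, and by (A.9) its row sums equal $\mathbb E\,j^2/m^2\le C/m$. This also bounds its operator norm. For small $q$, Lemma 3.5 therefore applies with $k=\lceil q^{-2}\rceil$ and an absolute constant $\varepsilon_1$.

Given $j$, the probability of any pattern on at most $m$ specified coordinates is a polynomial in $j$ of degree at most $m$. So $P_0$ and $P_1$ have the same marginals on all such sets, and
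$$\mathrm{TV}\le\Pr\{\mathrm{Bin}(m^2,q)\ge m\}\le(emq)^m\le e^{-m}.$$
Hence $n^*\ge e^m/2\ge e^{c/q}$. ∎
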